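\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{setup}[thm]{Setup}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\loss}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Init}{\textsc{ntkInit}}
\newcommand{\Train}{\textsc{ntkTrain}}

\title{A Deterministic Neural Tangent Kernel Is a Frozen One:\\ Kernel Training Dynamics Without an Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tp2b} proved that every network expressible as a Tensor Program trains by kernel gradient descent at infinite width. This took a separate analysis from the earlier result that its Neural Tangent Kernel (NTK) is deterministic at initialization. We show that the two properties are equivalent, with no assumption on the architecture. The model may be any function of Gaussian weights whose derivatives of each order have bounded second moments. If its NTK fluctuates by $\eps\to0$ at initialization, then SGD follows kernel gradient descent with error $\eps^{1-o(1)}$. For gradient descent on the square loss with a positive definite kernel, this holds for all time, so training converges to kernel regression. Conversely, a frozen kernel must be deterministic. Both properties are also equivalent to a statement about forward passes alone: two copies of the model with correlated weights have jointly Gaussian outputs. The proof combines a converse of the second-order Poincar\'e inequality with a maximal inequality along training trajectories.
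\end{abstract}

\section{Introduction}

The theory of \citet{jacot} makes two assertions about a wide network. We use the names given to them by \citet{tp2b}.
\begin{description}
\item[\Init] At initialization, the kernel $K(\xi,\xi')=\langle\nabla_\theta f(\xi;\theta),\nabla_\theta f(\xi';\theta)\rangle$ becomes deterministic as the network grows.
\item[\Train] During training, the outputs follow kernel gradient descent with one fixed kernel.
\end{description}
The first is a law of large numbers at a random point. The second concerns weights selected by an optimizer, and it has required arguments of its own. For Tensor Programs, \citet{tp1} proved that the output is Gaussian, \citet{tp2} proved \Init, and \citet{tp2b} proved \Train. The last of these papers aimed at all reasonable architectures, and took expressibility in a Tensor Program as the meaning of ``reasonable''.

This leaves open whether \Train{} is a separate fact at all. Could some other architecture have a deterministic kernel that moves, or a random kernel that stays frozen?

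\paragraph{Our Contribution}
We show that neither can happen for a \emph{smooth model}, that is, a sequence of functions of standard Gaussian weights whose derivatives of each order have bounded second moments. The definition mentions no layers, width or depth.
\begin{enumerate}
\item \Init{} and \Train{} are equivalent. They are also equivalent to the vanishing of the Hessian in operator norm, and to joint Gaussianity of two correlated copies of the model (Theorem~\ref{thm:equiv}). In particular, \Init{} forces the output to be Gaussian.
\item The error of the kernel description is at most the initial fluctuation of the kernel, raised to any power less than one (Theorem~\ref{thm:rate}).
\item If the kernel is positive definite on the training set, gradient descent reaches zero square loss and returns the kernel regression predictor (Corollary~\ref{cor:alltime}).
\end{enumerate}
The hypothesis cannot be relaxed to any finite number of derivatives (Section~\ref{sec:cone}).

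\section{Background}\label{sec:background}

Let $f(\theta)\in\R^N$ list the outputs of a model on $N$ inputs, including any test inputs. Write $\nabla f$ for the $P\times N$ matrix of gradients, so that $K=\nabla f^\top\nabla f$. With a $C^1$ loss $\loss_t:\R^N\to\R$ that absorbs the batch, the labels and the learning rate, SGD reads
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\nabla f(\theta_t)\chi_t,\qquad \chi_t=\nabla\loss_t(f(\theta_t)).
\end{equation}
We compare it with kernel gradient descent for the mean initial kernel $\bar K=\E K(\theta_0)$:
\[
f^{\rm lin}_{t+1}=f^{\rm lin}_t-\bar K\,\nabla\loss_t(f^{\rm lin}_t),\qquad f^{\rm lin}_0=f(\theta_0).
\]

\paragraph{Previous Approaches vs Ours}
One approach to \Train{} bounds the change of the gradient on a whole ball around $\theta_0$ \citep{allenzhu,du,lee,liu}. Another unrolls SGD into a Tensor Program \citep{tp2b}. We have no program to unroll, and in our generality the bound on a ball is false (Section~\ref{sec:traps}). We show instead that SGD visits only points that resemble a fresh initialization.

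\paragraph{Setup and Notations}
The model $f:\R^P\to\R^N$ and the dimension $P$ depend on an index $n\to\infty$, which we usually suppress. Unless stated otherwise, $N$ is fixed and constants do not depend on $n$. The initialization $\theta_0=\theta$ has the standard Gaussian law $\gamma$, as in the NTK parametrization, and $\theta'$ is an independent copy. A function written without an argument is evaluated at $\theta$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|U\|_2=(\E|U|^2)^{1/2}$. For a matrix, $\op{\cdot}$ is the operator norm. For a tuple of matrices we sum squares, so $\op{\nabla^2f}^2=\sum_i\op{\nabla^2f_i}^2$. The symbols $o_P$ and $O_P$ denote convergence and boundedness in probability. The \emph{initial fluctuation} of the kernel is
\[
\eps=\eps_n=\E\,|K(\theta_0)-\bar K|.
\]

\section{Motivating Examples}

In this section $g$ is a scalar model, and we write
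\begin{equation}\label{eq:vHG}
v=\nabla g,\qquad H=\nabla^2g,\qquad \Gamma=|v|^2 .
\end{equation}

\paragraph{Key Idea}
Let $X=v\cdot\nabla$ denote differentiation along the gradient. Differentiating the kernel $\Gamma$ once and twice gives
\begin{equation}\label{eq:riccati}
Xv=Hv=\tfrac12\nabla\Gamma,\qquad XH=-H^2+\tfrac12\nabla^2\Gamma .
\end{equation}
If $\Gamma$ is constant, gradient lines are straight, and each eigenvalue of $H$ obeys $\lambda'=-\lambda^2$ along them. A nonzero eigenvalue then blows up in finite time, forward or backward. So a smooth function with an exactly constant kernel is affine, which is a classical fact about the eikonal equation. However, \Init{} only says that $\Gamma$ is nearly constant on most of a space of growing dimension. The first two examples show what the exceptional set can contain.

\subsection{A Cone}\label{sec:cone}
Fix $J$ and a dimension $d>2J$, and let $g(\theta)=(|\theta|^2+n^{-2})^{1/2}$ on $\R^d$. Since $|\nabla^jg|\le C|\theta|^{1-j}$ for $j\ge1$, the first $J$ derivatives have bounded second moments. Also $\Gamma\to1$, so \Init{} holds. Yet the limiting output $|\theta|$ is not Gaussian. For the loss $\loss(y)=y$, kernel gradient descent makes the output negative, whereas $g>0$. So \Train{} fails.

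Here the gradient lines collide at the tip of the cone. We will show that such a collision always gives the Hessian a power-law tail at initialization, which some higher derivative detects.

\subsection{A Model with Traps}\label{sec:traps}
On $\R^{n+1}$, let
\[
g(\theta)=\theta^0+\prod_{a=1}^n\cos(n\theta^a).
\]
The $j$th derivative of the product has second moment at most $n^{3j}\big((1+e^{-2n^2})/2\big)^n\to0$. So all derivatives of $g$ have bounded second moments, and $\Gamma\to1$. But within distance $O(n^{-1/2})$ of \emph{every} point there is a point where $\Gamma=1+n^2$. Our theorem applies to this model, so its proof must show that SGD misses these points.

\subsection{Polynomial Models}
For polynomials, differentiating \eqref{eq:riccati} repeatedly eventually leaves only a power of $H$ and derivatives of $\Gamma$. This gives a sharp inequality, proved in Appendix~\ref{app:rigid}.

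\begin{prop}\label{prop:poly}
Let $g$ be a polynomial of degree at most $d\ge2$ in any number of variables, with $\|g\|_2\le1$. Then $\E\op{H}^d\le C_d\,\E|\Gamma-\E\Gamma|$. The power $d$ cannot be lowered.
\end{prop}

\section{Smooth Models}

\begin{defn}
A sequence of $C^\infty$ maps $f$ from $\R^{P}$ to Euclidean spaces is \emph{smooth} if $\sup_n\E|\nabla^jf(\theta)|^2<\infty$ for every $j\ge0$.
\end{defn}

The bounds may grow arbitrarily fast in $j$. The quantity $\E|\nabla^jf|^2$ is the second moment of the derivative of $f$ along $j$ independent standard Gaussian directions. Thus smoothness says that the output responds stably when the initial weights are perturbed at their own scale. It does not say that the model is nearly linear: the model $f(\theta)=\theta^1\theta^2$ is smooth.

We give two large families of examples. Call a function \emph{polynomially smooth} if it and each of its derivatives are polynomially bounded.

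\begin{defn}
A \emph{normalized circuit} starts from constants in $[-1,1]$, representing the data, and forms new scalar nodes from earlier nodes $u_e$ by the following instructions.
\begin{description}
\item[\normalfont\textsc{Nonlin}] Form $\phi(u_1,\dots,u_r)$, with $\phi$ from a fixed finite list of polynomially smooth functions.
\item[\normalfont\textsc{Average}] Form $\sum_ec_eu_e$, with constants satisfying $\sum_e|c_e|\le1$.
\item[\normalfont\textsc{Linear}] Form $\sum_ec_e\theta^eu_e$, with constants satisfying $\sum_ec_e^2\le1$. The $\theta^e$ are distinct weights, and no node in this sum depends on any of them.
\end{description}
\end{defn}

The number of nodes, the fan-ins, the wiring and the sharing of weights between nodes are otherwise unrestricted. Circuits express sparse networks, finite bottlenecks, and convolutions over growing images. They also express attention on boundedly many tokens with any number of heads and the standard $1/\sqrt n$ scaling: the logit $n^{-1}\sum_{a,b}\theta^{ab}x_bk_a$ is a \textsc{Linear} node.

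\begin{prop}\label{prop:smooth}
The following models are smooth.
\begin{enumerate}
\item[(i)] Networks in NTK parametrization represented by a $\textsc{Netsor}\top^+$ program, as in \citet{tp2b}, with polynomially smooth nonlinearities.
\item[(ii)] Normalized circuits of bounded depth.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:smooth}.

\section{Universality of Kernel Dynamics Without an Architecture}

Our main result characterizes the kernel regime.

\begin{thm}[\Init{} and \Train{} Are Equivalent]\label{thm:equiv}
For a smooth model $f:\R^P\to\R^N$, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $i$, $|\nabla f_i|^2-\E|\nabla f_i|^2\to0$ in probability.
\item[(b)] \Init: $\eps_n\to0$.
\item[(c)] $\E\op{\nabla^2f}^2\to0$.
\item[(d)] \Train: there are matrices $\hat K_n$, possibly depending on $\theta_0$, such that for every fixed sequence of $C^1$ losses and every $t$, SGD \eqref{eq:sgd} satisfies
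\[
f(\theta_{t+1})-f(\theta_t)=-\hat K_n\chi_t+o_P(1).
\]
\item[(e)] For every $\rho\in[0,1)$, every subsequential limit law of $\big(f(\theta),\,f(\rho\theta+\sqrt{1-\rho^2}\,\theta')\big)$ is Gaussian, possibly degenerate.
\end{enumerate}
When they hold, one may take $\hat K_n=\bar K$.
\end{thm}

Two copies are needed in (e). The model $\theta^1\cos|\theta|^2+\theta^2\sin|\theta|^2$ on $\R^2$ has an exactly Gaussian output and a random kernel.

The implication from (b) to (d) is quantitative, and it extends beyond a fixed number of steps.

\begin{setup}[Training Regimes]\label{setup:regimes}
Fix $A\ge1$. A run is a sequence of steps $\theta_{t+1}=\theta_t+\nabla f(\theta_t)a_t$ of one of two kinds.
\begin{description}
\item[Regime I.] The number of steps $T$ is fixed, and the $a_t\in\R^N$ are arbitrary vectors with $|a_t|\le A$.
\item[Regime II.] The number of steps is unrestricted, and $a_t=-\eta_t\nabla\ell_t(f(\theta_t))$. The rates $\eta_t$ and the $C^2$ losses $\ell_t$ are deterministic, may depend on $n$, and satisfy
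\[
\op{\nabla^2\ell_t}\le1,\qquad 0<\eta_t\le A,\qquad \eta_t\op{\bar K}\le1-1/A .
\]
With $s_t=\sum_{u<t}\eta_u$, the run stops at the first $\theta_t$ for which $|\nabla\ell_t(f(\theta_t))|>Ae^{-s_t/A}$.
\end{description}
\end{setup}

\begin{thm}[Initial Fluctuation Bounds the Training Error]\label{thm:rate}
Let $f$ be smooth with $\eps_n\to0$, and let $\kappa\in(0,1)$. In either regime, with probability tending to one, every step of every run satisfies
\begin{equation}\label{eq:main}
|K(\theta_{t+1})-\bar K|\le\eps^{1-\kappa},\qquad |f(\theta_{t+1})-f(\theta_t)-\bar Ka_t|\le\eps^{1-\kappa}|a_t| .
\end{equation}
Moreover, $|\nabla f(\theta_t)-\nabla f(\theta_0)|\to0$ in probability, uniformly over steps and runs.
\end{thm}

In Regime I, the $a_t$ may be chosen by an adversary who sees all the weights. The exponent cannot exceed one, since the kernel already deviates by $\eps$ on average before training. The stopping rule of Regime II disappears in the applications.

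\begin{cor}[Bounded Training Time]\label{cor:finite}
Under the hypotheses of Theorem~\ref{thm:rate}, (d) holds with $\hat K_n=\bar K$ and error $O_P(\eps^{1-\kappa})$. Suppose instead that $\loss_t=\eta_t\ell_t$ for $t<T_n$, where $T_n$ is arbitrary, the $\ell_t$ are $C^2$, and for a constant $B$,
\[
\op{\nabla^2\ell_t}\le1,\qquad|\nabla\ell_t(0)|\le B,\qquad\eta_t\op{\bar K}\le\tfrac12,\qquad\textstyle\sum_t\eta_t\le B .
\]
Then $\max_{t\le T_n}|f(\theta_t)-f_t^{\rm lin}|=O_P(\eps^{1-\kappa})$.
\end{cor}

\begin{cor}[Convergence to Kernel Regression]\label{cor:alltime}
Under the hypotheses of Theorem~\ref{thm:rate}, let $\loss_t(f)=\frac\eta2|f_I-y|^2$ for a training set $I\subseteq\{1,\dots,N\}$, with fixed $\eta$ and $y$. Suppose the eigenvalues of $\eta\bar K_{II}$ lie in $[\mu,1-\mu]$ for a fixed $\mu>0$. Then, with probability tending to one, the loss decays geometrically to zero and $\theta_t$ converges to some $\theta_\infty$. Furthermore $\sup_{t\ge0}|f(\theta_t)-f^{\rm lin}_t|=O_P(\eps^{1-\kappa})$, and in particular
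\[
f(\theta_\infty)=f(\theta_0)+\bar K_{\cdot I}\bar K_{II}^{-1}\big(y-f_I(\theta_0)\big)+O_P(\eps^{1-\kappa}).
\]
\end{cor}

\paragraph{Extension to Datasets of Any Size}
Let $N=N_n$ be arbitrary and $f=N^{-1/2}(g_1,\dots,g_N)$, the normalization that corresponds to a loss averaged over the data. Suppose that for every choice of indices $i_n$, the scalar model $g_{i_n}$ is smooth and satisfies (a). Then $\eps_n\to0$, and Regime II of Theorem~\ref{thm:rate} and the second part of Corollary~\ref{cor:finite} remain true. No relation between $N$ and the size of the model is needed. This is also proved in Appendix~\ref{app:main}.

\paragraph{Tensor Programs}
By Proposition~\ref{prop:smooth}(i), the initialization theorem of \citet{tp2} already implies the kernel dynamics of \citet{tp2b}, in probability, for polynomially smooth nonlinearities. Corollary~\ref{cor:alltime} extends it to infinite training time for all of those architectures.

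\paragraph{Training from a Forward Pass}
Condition (e) can be checked without backpropagation. For example, take fixed depth $D$, inputs with $|\xi_b|\le1$, a polynomially smooth $\phi$, and
\[
h^1_a=\sum_bc^1_{ab}\theta^1_{ab}\xi_b,\qquad h^l_a=\sum_bc^l_{ab}\theta^l_{ab}\phi(h_b^{l-1}),\qquad f=h^D_1 .
\]
Assume only that $\sum_b(c^l_{ab})^2\le1$, and that $\max_{a,b}|c^l_{ab}|\to0$ for $l\ge2$. The widths and the sparsity pattern are arbitrary. Collect the values of a neuron on all inputs and both copies into one vector. Given the previous layers, the vectors of distinct neurons are independent Gaussians. Their covariances have entries of the form $\sum_b(c^l_{ab})^2\psi(h^{l-1}_b)$. These concentrate, because moments are bounded and, by induction, distinct neurons in layer $l-1$ are asymptotically independent, uniformly over pairs. So (e) holds, and all the results above apply.

\subsection{Proof Sketch}

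\paragraph{A Deterministic Kernel Forces a Small Hessian}
Under \Init, the derivatives of $\Gamma$ vanish in probability. Iterating \eqref{eq:riccati} then identifies $H^{j+1}$ with a contraction of $\nabla^{j+2}g$. By smoothness, the limiting tail of $\op H$ decays faster than every power. Now suppose $H$ has a non-negligible eigenvalue, and follow the gradient flow toward the blow-up time. The Gaussian volume carried by the flow shrinks only like a power of the remaining time. This gives $\op H$ a power-law tail, a contradiction.

\paragraph{SGD Misses the Traps}
Expand $f$ in Hermite polynomials. The low-degree part has a small Hessian on whole balls. The component of degree $k$ is smaller than every power of $k$, and it varies only at length scales of order $1/k$ or more. At resolution $1/k$, the trajectory is covered by polynomially many random points. Each has polynomially bounded density with respect to $\gamma$, provided that training has met no trap so far. A union bound over $k$ and an induction over steps show that no trap is ever met.

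\paragraph{Putting It All Together}
The same covering shows that the kernel and its gradient are almost as well controlled along the trajectory as at initialization. By the first identity in \eqref{eq:riccati}, the gradient is then nearly constant during each step, which yields \eqref{eq:main}.

\section{Related Works}

\citet{chizat} obtain lazy training from a large output scale. \citet{liu} observe that a kernel that is constant on all of parameter space forces linearity. For wide networks they bound the Hessian on a ball, and \citet{zhu} extend this to acyclic graphs. The closest architecture-free result is due to \citet{shemur}. For analytic models and small learning rates, they relate linearization to the decay of an infinite hierarchy of derivative correlations, uniformly in their order. Our criterion uses only the norm of the first derivative.

For a class of Tensor Programs with a non-degeneracy condition, \citet{mosig} proves the rate $\sqrt{\log n/n}$ over bounded training time. Within that class, this result needs less smoothness than ours and loses only a logarithm. Attention with finitely many heads has a non-Gaussian limit \citep{hron,sakai}. Theorem~\ref{thm:equiv} shows that a smooth model with a non-Gaussian limit cannot follow any frozen kernel, even a random one.

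Within a single Wiener chaos, the equivalence of (a), (c) and asymptotic normality is due to \citet{nualart} and \citet{npr}. \citet{herry} describe all limit laws of Gaussian polynomials of bounded degree. That (c) implies normality in general is the second-order Poincar\'e inequality \citep{chatterjee,npr}. To our knowledge, the implication from (a) to (c) for general smooth functionals is new, as is the equivalence with training dynamics.

Several of our tools are borrowed. For rigidity of the exact eikonal equation, see \citet{caffarelli}. Following a Riccati equation together with a Jacobian is standard in comparison geometry \citep{heintze}. The Gaussian change of variables is that of \citet{ramer} and \citet{cruzeiro}. The rotation argument is due to Maurey and Pisier \citep{pisier}, and \citet{eskenazis} prove dimension-free Bernstein inequalities in Gauss space. That Gaussian Sobolev functions are Lipschitz on large sets is an idea of \citet{ambrosio}.

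\section{Conclusion}

For smooth models, a deterministic kernel, a frozen kernel and Gaussianity of correlated copies are one property. To establish kernel dynamics for a new architecture, it suffices to check moments and one concentration statement at initialization.

Our results require Gaussian initialization, give convergence in probability, and do not cover ReLU. They concern training that moves the standardized weights a bounded Euclidean distance. The feature learning limit of \citet{tp4} moves them a diverging distance, which is how it can start from a deterministic kernel and still leave it.

\appendix

\paragraph{Appendix organization}
Appendix~\ref{app:tools} collects Gaussian tools. Appendix~\ref{app:rigid} proves that (a), (b) and (c) are equivalent. Appendix~\ref{app:main} proves Theorem~\ref{thm:rate} and its corollaries, and with them (b)$\Rightarrow$(d). Appendix~\ref{app:converse} proves the remaining implications. Appendix~\ref{app:smooth} proves Proposition~\ref{prop:smooth}.

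\section{Gaussian Tools}\label{app:tools}

Functions in this section take values in Euclidean spaces, and no constant depends on a dimension. We use the following standard facts \citep{bogachev}.

Let $L=\Delta-x\cdot\nabla$. A smooth $U$ has a Hermite expansion $U=\sum_{k\ge0}U^{[k]}$, where $U^{[k]}$ is a polynomial of degree $k$ and $LU^{[k]}=-kU^{[k]}$. The series converges in all Gaussian Sobolev norms, hence locally uniformly with all derivatives. Since $\|\nabla^jU\|_2^2=\sum_kk(k-1)\cdots(k-j+1)\|U^{[k]}\|_2^2$, the maps $\nabla U$ and $LU$ are smooth, and for all $b,s\ge0$,
\begin{equation}\label{eq:tail}
\sum_{k\ge m}k^b\|U^{[k]}\|_2\le C_{b,s}\,m^{-s}\qquad(m\ge1).
\end{equation}
On polynomials of bounded degree, all $L^p(\gamma)$ norms with $1\le p<\infty$ are equivalent. Together with \eqref{eq:tail}, this shows that $|U|^2$ is uniformly integrable for smooth $U$. Hence so is $|U||V|$ for smooth $U$ and $V$. We also use Bochner's identity
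\begin{equation}\label{eq:bochner}
\tfrac12L|\nabla U|^2=|\nabla^2U|^2+|\nabla U|^2+\langle\nabla U,\nabla LU\rangle .
\end{equation}

Let $\vartheta(t)=\theta\cos t+\theta'\sin t$. For every $t$, the pair $(\vartheta(t),\dot\vartheta(t))$ has the law of $(\theta,\theta')$. Integrating the derivative of $U(\vartheta(t))$ over $[0,\pi/2]$ gives the Maurey--Pisier inequality
\begin{equation}\label{eq:poincare}
\E|U-\E U|\le\tfrac\pi2\,\E|\nabla U| .
\end{equation}
The function $U^{[k]}(\vartheta(t))$ is a trigonometric polynomial of degree at most $k$. By Parseval's identity, the supremum of its $l$th derivative has mean at most $k^l\sqrt{2k+1}\,\|U^{[k]}\|_2$. So for smooth $U$,
\begin{equation}\label{eq:circle}
\E\sup_t|\partial_t^lU(\vartheta(t))|\le C_l\qquad(l\ge0).
\end{equation}

\begin{lem}[Polynomials on Balls]\label{lem:ball}
If $Q$ is a polynomial of degree at most $k$, then
\[
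\E|\nabla Q|\le2k\,\E|Q|,\qquad \E\sup_{|h|\le R}|Q(\theta+h)|\le e^{2kR}\,\E|Q| .
\]
\end{lem}
\begin{proof}
By M.~Riesz's interpolation formula, the derivative of a trigonometric polynomial of degree at most $k$ is a fixed linear combination of its translates, with coefficients of total absolute value $k$. Applying this to $Q(\vartheta(t))$ gives $\E|\nabla Q[\theta']|\le k\E|Q|$. For any linear map $B$ we have $\E|B\theta'|^2=|B|^2$ and $\E|B\theta'|^4\le3|B|^4$, so H\"older's inequality gives $\E|B\theta'|\ge|B|/\sqrt3$. This proves the first bound. For the second, iterate it and sum the Taylor series.
\end{proof}

An \emph{expression} in $g$ is a fixed linear combination of tensor products of derivatives of $g$, with some pairs of indices from different factors contracted. The norm of each term is at most the product of the norms of its factors. The gradient of an expression is an expression.

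\begin{lem}[Differentiating a Limit]\label{lem:diff}
Let $Z$ be an expression in a smooth $g$. If $Z-c_n=o_P(1)$ for deterministic $c_n$, then $LZ=o_P(1)$ and $\nabla^lZ=o_P(1)$ for every $l\ge1$.
\end{lem}
\begin{proof}
Let $\varphi(t)=Z(\vartheta(t))-c_n$. Then $\varphi(t)=o_P(1)$ for each $t$. By \eqref{eq:circle} and the product rule, $\sup|\varphi''|$ and $\sup|\varphi'''|$ are $O_P(1)$. Finite differences with a small fixed increment therefore show that $\varphi'(0)$ and $\varphi''(0)$ are $o_P(1)$.

Now $\varphi'(0)=\nabla Z[\theta']$. Given $\theta$, the Paley--Zygmund inequality gives $|\varphi'(0)|^2\ge|\nabla Z|^2/2$ with probability at least $1/12$. So $\nabla Z=o_P(1)$, and we may iterate. Finally, given $\theta$, the variable $\varphi''(0)=\nabla^2Z[\theta',\theta']-\nabla Z[\theta]$ has mean $LZ$ and variance $2|\nabla^2Z|^2=o_P(1)$. So $LZ=o_P(1)$.
\end{proof}

\begin{defn}\label{def:regular}
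For a smooth $u$, let $V_k=(u^{[k]},\nabla u^{[k]},\nabla^2u^{[k]},Lu^{[k]})$. A point $x$ is \emph{$\omega$-regular for $u$} if
\[
\sup_{|h|\le1/k}|V_k(x+h)|\le\omega k^{-3}\qquad\text{for all }k\ge1 .
\]
\end{defn}

\begin{lem}[Regular Points]\label{lem:regular}
If $x$ and $y$ are $\omega$-regular for $u$, then $|\nabla u(x)|$, $|\nabla^2u(x)|$ and $|Lu(x)|$ are at most $2\omega$. Both $|u(x)-u(y)|$ and $|\nabla u(x)-\nabla u(y)|$ are at most $4\omega|x-y|$.
\end{lem}
\begin{proof}
The first claim follows by summing over $k$. For the second, consider the increment of $u^{[k]}$ or $\nabla u^{[k]}$. If $|x-y|\le1/k$, it is at most $\omega k^{-3}|x-y|$ by the mean value inequality. Otherwise it is at most $2\omega k^{-3}\le2\omega k^{-2}|x-y|$. Sum over $k$.
\end{proof}

\begin{lem}[Change of Variables]\label{lem:jac}
Let $g$ be a scalar $C^2$ function and $\Phi(x)=x+\nabla g(x)$. Suppose $\Phi$ is injective on a Borel set $S$, and $\op{\nabla^2g}\le c<1$ on $S$. Then for every Borel $U\ge0$,
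\[
\int_SU\circ\Phi\,d\gamma\le e^B\int U\,d\gamma,\qquad B=\sup_S\Big(|Lg|+\frac{|\nabla g|^2}2+\frac{|\nabla^2g|^2}{1-c}\Big).
\]
\end{lem}
\begin{proof}
The Jacobian of $\Phi$ with respect to $\gamma$ is $\det(I+\nabla^2g)\exp(-x\cdot\nabla g-|\nabla g|^2/2)$. Since $\log(1+\lambda)\ge\lambda-\lambda^2/(1-c)$ for $|\lambda|\le c$, it is at least $e^{-B}$ on $S$. Apply the area formula.
\end{proof}

\section{A Deterministic Kernel Forces a Small Hessian}\label{app:rigid}

The implication (b)$\Rightarrow$(a) is trivial. For (c)$\Rightarrow$(b), both $|\nabla K|$ and $|\nabla\operatorname{tr}K|$ are at most $2\op{\nabla^2f}|\nabla f|$. So by \eqref{eq:poincare} and Cauchy--Schwarz, for any $N$,
\begin{equation}\label{eq:ctob}
\eps+\E|\operatorname{tr}K-\operatorname{tr}\bar K|\le2\pi\,\|\nabla f\|_2\big(\E\op{\nabla^2f}^2\big)^{1/2}.
\end{equation}

We now prove (a)$\Rightarrow$(c). Fix $g=f_i$ and use the notation \eqref{eq:vHG}. By uniform integrability, it suffices to show $\op H=o_P(1)$. By Lemma~\ref{lem:diff}, $L\Gamma$ and all $\nabla^l\Gamma$ with $l\ge1$ are $o_P(1)$. Put
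\[
\mathcal E=|\nabla\Gamma|+|\nabla^2\Gamma|+|L\Gamma| .
\]
By the product rule and \eqref{eq:bochner}, $\mathcal E$ is bounded by a sum of products of norms of two smooth maps. So it is uniformly integrable, and $\E\mathcal E\to0$.

\subsection{The Tail of the Hessian Is Light}
Write $\equiv$ for equality of expressions up to terms that contain a factor $\nabla^l\Gamma$ with $l\ge1$. The derivation $X=v\cdot\nabla$ preserves $\equiv$. By \eqref{eq:riccati}, $Xv\equiv0$ and $XH\equiv-H^2$. Computing $X^jH$ in two ways gives, by induction on $j$,
\begin{equation}\label{eq:powers}
\nabla^{j+2}g\,[v^{\otimes j}]\equiv X^jH\equiv(-1)^jj!\,H^{j+1}.
\end{equation}
Hence $\op H^{j+1}\le|\nabla^{j+2}g|\,|v|^j+o_P(1)$. By (a), $|v|$ is below a constant with probability tending to one. Markov's inequality gives
\begin{equation}\label{eq:light}
\limsup_n\Prob(\op H\ge R)\le C_jR^{-j-1}\qquad\text{for all $j$ and all }R>0 .
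\end{equation}

\subsection{A Nonzero Eigenvalue Makes the Tail Heavy}
Suppose $\op H$ is not $o_P(1)$. Pass to a subsequence, and replace $g$ by $-g$ if needed. Then there are $\delta>0$, $M\ge2$ and events $\Omega_n$ of probability at least $\delta$ on which
\[
\op H\ge\delta,\qquad -\op H\text{ is an eigenvalue of }H,\qquad \Gamma+|H|+|Lg|\le M .
\]
On $\Omega_n$ put $\tau=1/\op{H(\theta)}\in[1/M,1/\delta]$.

Let $x(t)$ solve $\dot x=v(x)$ with $x(0)=\theta$, up to its maximal time $t_+$. The Jacobian of this flow with respect to $\gamma$ is $J(t)=\exp\int_0^tLg(x(s))\,ds$. The flow map at each time is injective on its domain, so for $U\ge0$,
\begin{equation}\label{eq:liouville}
\E\int_0^{\min(t_+,1/\delta)}U(x(t))J(t)\,dt\le\delta^{-1}\E U .
\end{equation}
Write $m=Lg$. By \eqref{eq:riccati} and \eqref{eq:bochner}, along the flow we have
\begin{equation}\label{eq:system}
\dot\Gamma=\langle v,\nabla\Gamma\rangle,\qquad\dot H=-H^2+\tfrac12\nabla^2\Gamma,\qquad\dot m=-\Gamma-|H|^2+\tfrac12L\Gamma,\qquad\tfrac{d}{dt}\log J=m .
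\end{equation}

\paragraph{The unperturbed system}
Delete the three terms containing derivatives of $\Gamma$, and mark the solution with the same initial data by hats. Then $\hat\Gamma$ is constant and $\hat H(t)=H(\theta)(I+tH(\theta))^{-1}$. On $\Omega_n$, for $0\le t<\tau$,
\[
\op{\hat H(t)}=\frac1{\tau-t},\qquad|\hat H(t)|\le\frac{M\tau}{\tau-t},\qquad M\ge\hat m(t)\ge-M-Mt-\frac{M^2\tau^2}{\tau-t}.
\]
Integrating once more gives
\begin{equation}\label{eq:volume}
\hat J(t)\ge c\,(\tau-t)^b,\qquad b=M^2/\delta^2,
\end{equation}
where $c>0$ depends only on $M$ and $\delta$.

\paragraph{Stability}
Fix $R\ge2M$. We claim there is $\zeta>0$, depending only on $R$, $M$ and $\delta$, with the following property. On $\Omega_n$, if
\begin{equation}\label{eq:smallerr}
\int_0^{\min(t_+,1/\delta)}\mathcal E(x(t))J(t)\,dt\le\zeta,
\end{equation}
then $t_+>\tau-1/R$, and $(\Gamma,H,m,\log J)$ stays within distance $1$ of the unperturbed solution on $[0,\tau-1/R]$.

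Indeed, the unperturbed solution is bounded on this interval in terms of $R$, $M$ and $\delta$. Until the distance reaches $1$, the true solution is bounded too. In particular $J$ is bounded below, so the deleted terms have integral $O(\zeta)$. The remaining terms in \eqref{eq:system} are Lipschitz on bounded sets, with dimension-free constants. Gr\"onwall's inequality keeps the distance below $1/2$ if $\zeta$ is small. The speed $\sqrt\Gamma$ stays bounded, so the flow does not explode. This proves the claim.

\paragraph{The contradiction}
By \eqref{eq:liouville} with $U=\mathcal E$, the event \eqref{eq:smallerr} has probability tending to one. On its intersection with $\Omega_n$, every $t\in[\tau-2/R,\tau-1/R]$ satisfies $\op{H(x(t))}\ge R/2-1$. By \eqref{eq:volume}, it also satisfies $J(t)\ge ce^{-1}R^{-b}$. Apply \eqref{eq:liouville} to the indicator of $\{\op H\ge R/2-1\}$. Along our subsequence,
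\[
\liminf_n\Prob(\op H\ge R/2-1)\ge ce^{-1}\delta^2R^{-b-1}.
\]
For $j>b$ and large $R$, this contradicts \eqref{eq:light}. So (a) implies (c). \qed

\subsection{Proof of Proposition~\ref{prop:poly}}
The relation \eqref{eq:powers} is algebraic and does not use (a). For $j=d-1$ its left side vanishes. So $H^d$ is a sum of boundedly many terms, each with a factor $\nabla^l\Gamma$. By equivalence of norms on polynomials, $\|\nabla^l\Gamma\|_2\le C_d\E|\Gamma-\E\Gamma|$, and the other factors have bounded moments. H\"older's inequality and $\op H^d\le|H^d|$ prove the bound.

For sharpness, let $q$ be the Taylor polynomial of degree $d$ at $0$ of $|x+e_1|-1$ on $\R^2$, and let $g(x)=\frac R2q(x/R)$ with $R\to\infty$. The polynomial $|\nabla q|^2-1$ vanishes to order $d$ at $0$, so $\E|\Gamma-\E\Gamma|=O(R^{-d})$. On the other hand, $2RH\to e_2e_2^\top$. \qed

\section{Proof of the Training Results}\label{app:main}

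In this section we assume only that $f$ is smooth and satisfies (c). By Appendix~\ref{app:rigid}, this follows from the hypotheses of Theorem~\ref{thm:rate}. We allow $N$ to depend on $n$, except in Regime I. This covers the extension to datasets of any size. There $f$ is smooth and $\E\op{\nabla^2f}^2\le\max_i\E\op{\nabla^2g_i}^2\to0$, by (a)$\Rightarrow$(c) for the maximizing index. In all cases $\eps\to0$ by \eqref{eq:ctob}.

\subsection{The Low-Degree Part}

\begin{lem}\label{lem:split}
There are $m_n\to\infty$ such that $p=\sum_{k\le m_n}f^{[k]}$ satisfies the following. For every fixed $R$, on the ball $B=B(\theta_0,R)$,
\[
\sup_B\op{\nabla^2p}=o_P(1),\qquad\sup_B|\nabla p-\nabla f(\theta_0)|=o_P(1),\qquad\sup_B\big(|Lp|+|\nabla^2p|\big)=O_P(1).
\]
\end{lem}
\begin{proof}
Let $H=\nabla^2f$, and consider the seminorm $\nu(U)=\limsup_n(\E\op U^2)^{1/2}$. Mehler's formula states that
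\[
\sum_k\rho^kH^{[k]}(x)=\E H(\rho x+\sqrt{1-\rho^2}\,\theta').
\]
So $\nu(\sum_k\rho^kH^{[k]})\le\nu(H)=0$. If $\nu(H^{[j]})=0$ for all $j<k$, it follows that $\rho^k\nu(H^{[k]})\le\rho^{k+1}\sup_n\|H\|_2$. Letting $\rho\to0$, we get $\nu(H^{[k]})=0$ for all $k$ by induction.

Now fix $m$ and $R$, and let $p=\sum_{k\le m}f^{[k]}$. Since $\nabla^2f^{[k+2]}=H^{[k]}$, we have $\nu(\nabla^2u)=0$ for $u\in\{p,Lp\}$. The matrix polynomials $Q_i=(\nabla^2u_i)^2$ satisfy
\[
\op{\nabla^2u_i}^2\le|Q_i|\le\op{\nabla^2u_i}|\nabla^2u_i| .
\]
So $\sum_i\E|Q_i|\to0$, and Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:flatball}
\E\sup_B\op{\nabla^2p}^2\to0,\qquad\E\sup_B\op{\nabla^2Lp}^2\to0 .
\end{equation}
The polynomials $Z_1=|\nabla p|^2$ and $Z_2=\langle\nabla p,\nabla Lp\rangle$ have $\E|\nabla Z_j|\to0$. By \eqref{eq:poincare} and equivalence of norms, $Z_j-\E Z_j\to0$ and $LZ_j\to0$ in $L^2$. By \eqref{eq:bochner}, $|\nabla^2p|^2=\frac12LZ_1-Z_1-Z_2$. Lemma~\ref{lem:ball} then gives
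\begin{equation}\label{eq:hsball}
\E\sup_B\big||\nabla^2p|^2-\E|\nabla^2p|^2\big|\to0 .
\end{equation}

Choose $m_n\to\infty$ so slowly that \eqref{eq:flatball} and \eqref{eq:hsball} hold with $m=R=m_n$. This gives the first claim. The second follows because $\|\nabla f-\nabla p\|_2\to0$. For the third, Taylor's theorem and \eqref{eq:hsball} give
\[
\sup_B\big(|Lp|+|\nabla^2p|\big)\le|Lp(\theta_0)|+R|\nabla Lp(\theta_0)|+\|\nabla^2p\|_2+o_P(1).
\]
The first three terms are bounded in $L^2$ by the corresponding norms of $f$.
\end{proof}

\subsection{A Maximal Inequality along Training}

Fix a regime. Let $\mathcal X$ be the random set consisting of $\theta_0$ and the segments $[\theta_t,\theta_{t+1}]$ of all runs.

\begin{prop}\label{prop:max}
For every $\delta>0$ there are constants $C,b$ and events $E_n$ with $\liminf_n\Prob(E_n)\ge1-\delta$ such that the following hold. On $E_n$, every $x\in\mathcal X$ satisfies $|\nabla f(x)|+|\nabla^2f(x)|\le C$ and $|\nabla f(x)-\nabla f(\theta_0)|\le\delta$. For every $k\ge1$ and every polynomial $Q$ of degree at most $k$,
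\begin{equation}\label{eq:max}
\E\Big[1_{E_n}\sup_{\mathcal X}|Q|\Big]\le Ck^b\,\E|Q(\theta_0)| .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: a good set.}
Let $\Lambda=2+\sup_n(\operatorname{tr}\bar K)^{1/2}$. Put $R=TA\Lambda$ in Regime I and $R=eA^2\Lambda$ in Regime II. As long as its steps start from points with $|\nabla f|\le\Lambda$, a run has length at most $R$. To see this in Regime II, interpolate linearly so that $\theta_t$ is reached at time $s_t$. The speed at time $s$ is then at most $A\Lambda e^{1-s/A}$. So the length traveled after time $s$ is at most $Re^{-s/A}$.

Take $p$ from Lemma~\ref{lem:split} and put $r=f-p$. Consider the bounds
\begin{equation}\label{eq:pbounds}
\op{\nabla^2p}\le\omega,\qquad|\nabla p^\top\nabla p-\bar K|\le\omega,\qquad|\nabla p|\le\Lambda-1,\qquad|Lp|+|\nabla^2p|\le M .
\end{equation}
Let $E_n^0$ be the event that they hold throughout $B(\theta_0,3R)$. By Lemma~\ref{lem:split} and \eqref{eq:ctob}, we can fix $M$ so that $\liminf_n\Prob(E^0_n)\ge1-\delta$ for every $\omega\in(0,\frac12]$.

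Let $S$ be the deterministic closed set of points $x$ that are $\omega$-regular for $r$ and for which \eqref{eq:pbounds} holds throughout $B(x,2R)$. By Lemma~\ref{lem:regular}, on $S$ we have $|\nabla f|\le\Lambda$, $\op{\nabla^2f}\le3\omega$ and $|Lf|+|\nabla^2f|\le M+2$. For $x,y\in S$ with $|x-y|\le2R$, we also have
\begin{equation}\label{eq:onS}
\begin{gathered}
|K(x)-\bar K|\le C_0\omega,\qquad|\nabla f(y)-\nabla f(x)|\le C_0\omega|y-x|,\\
|f(y)-f(x)-\nabla f(x)^\top(y-x)|\le C_0\omega|y-x| .
\end{gathered}
\end{equation}
Here we use Taylor's theorem for $p$ and Lemma~\ref{lem:regular} for $r$. The constant $C_0\ge3$ depends only on $R$ and $\Lambda$.

\emph{Step 2: a step from the good set has bounded density.}
A step, or an initial part of a step, is a map $\Phi=\mathrm{id}+\nabla g$. In Regime I we have $g=a\cdot f$ with $|a|\le A$, and we set $S'=S$. In Regime II we have $g=-\eta\,\ell_t\circ f$ with $0\le\eta\le\eta_t$, and we set $S'=S\cap\{|\nabla\ell_t(f)|\le A\}$.

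Let $x,y\in S'$ be distinct with $|x-y|\le2R$. By Step 1, both $\op{\nabla^2g(x)}$ and $|\nabla g(x)-\nabla g(y)|/|x-y|$ are at most
\[
AC_0\omega\quad\text{in Regime I},\qquad\quad\eta\big(\op{\bar K}+C_0(1+\Lambda+A)\omega\big)\quad\text{in Regime II}.
\]
Fix $\omega$ so small that the relevant bound is at most $1-1/(2A)$ and that $C_0R\omega\le\delta$. On $S'$ we have $|\nabla g|\le R$. So $\Phi(x)=\Phi(y)$ forces $|x-y|\le2R$, and then $x=y$. Thus Lemma~\ref{lem:jac} applies on $S'$. Its exponent $B$ is at most a constant $C_1$ in Regime I. It is at most $C_1\eta$ in Regime II, because $\eta\le A$ and
\[
Lg=-\eta\big(\operatorname{tr}(\nabla^2\ell_t\,K)+\nabla\ell_t\cdot Lf\big),\qquad\nabla^2g=-\eta\Big(\nabla f\,\nabla^2\ell_t\,\nabla f^\top+\sum_i\partial_i\ell_t\,\nabla^2f_i\Big).
\]

Label points by $\lambda=(t,a_0,\dots,a_{T-1})$ in Regime I, with $x(\lambda)$ the $t$th iterate. This labels the segments too, since the last step can be shortened. In Regime II, the label is a time $\lambda=s$, and $x(\lambda)$ is the point of the interpolated path, ignoring the stopping rule. Let $G_\lambda$ be the event that every step leading to $x(\lambda)$ starts in its set $S'$. Applying Lemma~\ref{lem:jac} step by step gives, for each deterministic $\lambda$ and all $U\ge0$,
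\begin{equation}\label{eq:density}
\E\big[1_{G_\lambda}U(x(\lambda))\big]\le D_\lambda\,\E U(\theta_0),
\end{equation}
where $D_\lambda=e^{C_1T}$ in Regime I and $D_\lambda=e^{C_1s}$ in Regime II.

\emph{Step 3: covering at resolution $1/k$.}
In Regime I, let $\mathcal N_k$ consist of the labels whose $a_u$ all lie in a $1/k$-net of the ball of radius $A$. We may take $|\mathcal N_k|\le(T+1)(3Ak)^{NT}$. In Regime II, let $\mathcal N_k$ consist of the labels in $k^{-1}\mathbb Z\cap[0,A\log k]$. In both cases,
\begin{equation}\label{eq:count}
\sum_{\lambda\in\mathcal N_k}D_\lambda\le C_2k^b
\end{equation}
for constants $C_2$ and $b$.

Let $\mathcal X_t$ be the part of $\mathcal X$ reached in at most $t$ steps, and let $\mathcal X_{-1}=\emptyset$. There is a constant $C_3$ with the following property.
\begin{quote}
$(*)$ If $\mathcal X_{t-1}\subseteq S$, then every $x\in\mathcal X_t$ lies in $B(\theta_0,R)$. For every $k$, it also lies within $C_3/k$ of some $x(\lambda)$ with $\lambda\in\mathcal N_k$ for which $G_\lambda$ holds.
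\end{quote}
The first assertion is the length bound of Step 1. For the second, in Regime I, \eqref{eq:onS} shows that two runs satisfy
\[
|\theta_{u+1}-\tilde\theta_{u+1}|\le2|\theta_u-\tilde\theta_u|+\Lambda|a_u-\tilde a_u|\qquad(u<t),
\]
so it suffices to round each $a_u$ to the net. In Regime II, let $x=x(s)$ and take the largest $s'\in\mathcal N_k$ with $s'\le s$. Either $s-s'\le1/k$, and the distance is at most $eA\Lambda/k$. Or $s'\ge A\log k-1$, and the distance is at most $Re^{-s'/A}\le eR/k$. In both regimes the steps leading to the chosen label belong to a run and start in $\mathcal X_{t-1}$, so $G_\lambda$ holds.

\emph{Step 4: training stays in the good set.}
For a polynomial $Q$ of degree at most $k$, define
\[
\mathcal M_kQ=\sum_{\lambda\in\mathcal N_k}1_{G_\lambda}\sup_{|h|\le(C_3+1)/k}|Q(x(\lambda)+h)| .
\]
By \eqref{eq:density}, \eqref{eq:count} and Lemma~\ref{lem:ball}, $\E\mathcal M_kQ\le Ck^b\E|Q|$. Take the polynomials $V_k$ of Definition~\ref{def:regular} for $u=r$, and put
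\[
E_n=E_n^0\cap\{\mathcal M_kV_k\le\omega k^{-3}\text{ for all }k\ge1\}.
\]
The second event fails with probability at most $C\omega^{-1}\sum_{k>m_n}k^{b+3}\E|V_k|$. This tends to zero by \eqref{eq:tail}.

On $E_n$, suppose $\mathcal X_{t-1}\subseteq S$ and let $x\in\mathcal X_t$. By $(*)$, $x$ is $\omega$-regular for $r$, and $B(x,2R)\subseteq B(\theta_0,3R)$. So $x\in S$. By induction, $\mathcal X\subseteq S$ on $E_n$. Step 1 now gives the bounds on the derivatives of $f$. Finally, $(*)$ gives $\sup_{\mathcal X}|Q|\le\mathcal M_kQ$ on $E_n$, which proves \eqref{eq:max}.
\end{proof}

\subsection{Getting Theorem~\ref{thm:rate}}

Fix $\delta$, and take $E_n$ and $b$ from Proposition~\ref{prop:max}. The last claim of the theorem is immediate, since $\delta$ is arbitrary. Put
\[
W=\sup_{\mathcal X}\big(|K-\bar K|+|\nabla K|\big).
\]
If $\eps=0$, then $K$ is constant and $W=0$. Otherwise let $m=\lceil\eps^{-\kappa/(2b+2)}\rceil$ and $u=\sum_{k\le m}f^{[k]}$. By \eqref{eq:tail} with $s$ large, $\|\nabla(f-u)\|_2\le C\eps$. Applying \eqref{eq:max} to each Hermite component, we get in the same way
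\[
\E\Big[1_{E_n}\sup_{\mathcal X}\big(|\nabla(f-u)|+|\nabla^2(f-u)|\big)\Big]\le C\eps .
\]
The polynomial $Q=\nabla u^\top\nabla u-\bar K$ has degree at most $2m$, and $\E|Q|\le C\eps$. By Lemma~\ref{lem:ball} and \eqref{eq:max},
\[
\E\Big[1_{E_n}\sup_{\mathcal X}\big(|Q|+|\nabla Q|\big)\Big]\le Cm^{b+1}\eps\le C'\eps^{1-\kappa/2}.
\]
On $E_n$, both $\nabla f$ and $\nabla^2f$ are bounded on $\mathcal X$. The product rule therefore gives $1_{E_n}W=O_P(\eps^{1-\kappa/2})$.

Now work on $E_n$ and consider one step, with coefficient $a=a_t$. In both regimes $|a|\le A^2$. For $s\in[0,1]$ put
\[
v=\nabla f(\theta_t)a,\qquad y(s)=\theta_t+sv,\qquad w(s)=\nabla f(y(s))a,\qquad H(s)=\sum_ia_i\nabla^2f_i(y(s)).
\]
We have $Hw=\frac12\nabla(a^\top Ka)(y(s))$, so $|Hw|\le|a|^2W$. Also $w(0)=v$ and
\[
(w-v)'=Hv=Hw-H(w-v).
\]
Gr\"onwall's inequality gives $|w-v|\le C|a|W$. Hence the quantity
\[
f(\theta_{t+1})-f(\theta_t)-\bar Ka=\int_0^1\Big((K(y(s))-\bar K)a+\nabla f(y(s))^\top(v-w(s))\Big)ds
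\]
has norm at most $C|a|W$. So \eqref{eq:main} holds for all steps of all runs with probability at least $1-\delta-o(1)$. Let $\delta\to0$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The output $f(\theta_0)$ is $O_P(1)$. If $f(\theta_0),\dots,f(\theta_t)$ are $O_P(1)$, then so are $\chi_0,\dots,\chi_t$, by continuity. So for large $A$, the first $t+1$ steps form a run of Regime I with probability close to one. Then \eqref{eq:main} gives the first claim at step $t$, and shows that $f(\theta_{t+1})=O_P(1)$. This completes the induction.

For the second claim use Regime II. Until the run stops, \eqref{eq:main} and the discrete Gr\"onwall inequality give $|\nabla\ell_t(f(\theta_t))|\le C(1+|f(\theta_0)|)$, with $C$ independent of $A$. Since $s_t\le B$, for large $A$ the run does not stop before $T_n$, with probability close to one. The difference $d_t=f(\theta_t)-f^{\rm lin}_t$ then satisfies
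\[
|d_{t+1}|\le(1+\eta_t\op{\bar K})|d_t|+A\eta_t\eps^{1-\kappa}.
\]
Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alltime}]
Multiplying the outputs outside $I$ by a small constant does not change training. So we may assume $\eta\op{\bar K}\le1-\mu/2$. Let $e_t=f_I(\theta_t)-y$. Take $A\ge\max(\eta,2/\mu)$ so large that $e^{-\eta/A}\ge1-\mu/2$, and that $|e_0|\le A$ with probability close to one. Then Regime II applies. For large $n$, \eqref{eq:main} gives $|e_{t+1}|\le(1-\mu/2)|e_t|$ at every step of the run. By induction the run never stops, and the loss decays geometrically. The gradients are bounded, so the steps are summable and $\theta_t$ converges.

The difference $d_t=f(\theta_t)-f^{\rm lin}_t$ satisfies
\[
|d_{t+1}-d_t+\eta\bar K_{\cdot I}d_{t,I}|\le A\eta\,\eps^{1-\kappa}(1-\mu/2)^t .
\]
On the coordinates in $I$ this recursion is a contraction, so $\sum_t|d_{t,I}|\le C\eps^{1-\kappa}$. Summing the full recursion gives $\sup_t|d_t|\le C'\eps^{1-\kappa}$. The limit of $f_t^{\rm lin}$ is the stated predictor.
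\end{proof}

\section{The Remaining Implications}\label{app:converse}

\subsection{A Frozen Kernel Is Deterministic: (d) Implies (a)}

We use only the first step of training. Fix $g=f_i$, with the notation \eqref{eq:vHG}. Taking $\loss_0(y)=-sy_i$ in (d) gives, for every fixed $s$,
\begin{equation}\label{eq:onestep}
g(\theta+sv)-g(\theta)=s\hat K_{ii}+o_P(1).
\end{equation}

We first justify a Taylor expansion in $s$. Let $M\ge1$, and let $S$ be the set of $M$-regular points for $g$. By Lemma~\ref{lem:ball}, Markov's inequality and \eqref{eq:tail}, $\gamma(S)\ge1-C/M$. Let $0<s\le1/(8M)$. By Lemma~\ref{lem:regular}, $|v|\le2M$ on $S$, and $\mathrm{id}+s\nabla g$ is injective on $S$. Lemma~\ref{lem:jac} applies to this map with $B\le1$. We claim that
\begin{equation}\label{eq:taylor}
\E\Big[1_S\Big|g(\theta+sv)-\sum_{j=0}^3\frac{s^j}{j!}\nabla^jg(\theta)[v^{\otimes j}]\Big|\Big]\le C_Ms^4 .
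\end{equation}
Keep $v=\nabla g(\theta)$, and expand the other occurrences of $g$ in Hermite components. For $1\le k\le1/s$, the Taylor remainder of $g^{[k]}$ is at most
\[
(2Ms)^4\sup_{|h|\le2M/k}|\nabla^4g^{[k]}(\theta+h)| .
\]
By Lemma~\ref{lem:ball} and \eqref{eq:tail}, the means of these bounds sum to at most $C_Ms^4$. For $k>1/s$, bound the value at $\theta+sv$ by Lemma~\ref{lem:jac}, and bound the Taylor polynomial directly. By \eqref{eq:tail}, both sums are at most $C_Ms^4$. This proves \eqref{eq:taylor}.

Compare \eqref{eq:onestep} with \eqref{eq:taylor} at the step sizes $s$, $2s$ and $3s$, and invert the Vandermonde system. On $S$, both $|H[v,v]|$ and $|\nabla^3g[v,v,v]|$ are then bounded by $o_P(1)$ plus a variable of mean at most $C'_Ms$. Let $n\to\infty$, then $s\to0$, then $M\to\infty$. Both quantities are $o_P(1)$.

By Lemma~\ref{lem:diff}, the gradient of the expression $H[v,v]$ is also $o_P(1)$. Therefore
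\[
\tfrac12|\nabla\Gamma|^2=2|Hv|^2=X\big(H[v,v]\big)-\nabla^3g[v,v,v]=o_P(1).
\]
Uniform integrability gives $\E|\nabla\Gamma|\to0$, and \eqref{eq:poincare} gives (a). \qed

\subsection{Gaussianity: (c) Implies (e)}

This is the argument of \citet{chatterjee} and \citet{npr}, arranged to use only second moments. Let $g$ be a fixed linear combination of the coordinates of the pair in (e), centered. As a function of $(\theta,\theta')$, it is smooth and satisfies (c). Put
\[
w=\sum_{k\ge1}\frac{\nabla g^{[k]}}k=\int_0^1\sum_{k\ge0}\rho^k(\nabla g)^{[k]}\,d\rho,\qquad Z=\langle\nabla g,w\rangle .
\]
By Mehler's formula, $\|w\|_2\le\|\nabla g\|_2$ and $\E\op{\nabla w}^2\le\E\op{\nabla^2g}^2$. So $\E|\nabla Z|\to0$, and \eqref{eq:poincare} gives $\E|Z-\E Z|\to0$. By Gaussian integration by parts, $\psi(\lambda)=\E e^{i\lambda g}$ satisfies
\[
\psi'(\lambda)=-\lambda\,\E[Ze^{i\lambda g}]=-\lambda(\E Z)\psi(\lambda)+o(1),
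\]
locally uniformly in $\lambda$. Hence $\psi(\lambda)=\exp(-\lambda^2\E Z/2)+o(1)$. Since the linear combination was arbitrary, (e) follows. \qed

\subsection{From Forward Passes to the Kernel: (e) Implies (a)}

Fix $g=f_i$, and take a subsequence along which $\Gamma$ converges in law to some $\Gamma_\infty$. Given $\theta$, the variable $\langle\nabla g,\theta'\rangle$ is $N(0,\Gamma)$. So it converges in law, and its limit has characteristic function $\E e^{-\lambda^2\Gamma_\infty/2}$.

By \eqref{eq:circle}, $\langle\nabla g,\theta'\rangle$ is within $Ct$ in $L^1$ of $\big(g(\vartheta(t))-g(\theta)\big)/t$. By (e) with $\rho=\cos t$, all limit laws of this quotient are Gaussian. Gaussian laws are closed under weak limits, so letting $t\to0$ gives $\E e^{-\lambda^2\Gamma_\infty/2}=e^{-\lambda^2\sigma^2/2}$ for some $\sigma\ge0$. By uniqueness of Laplace transforms, $\Gamma_\infty=\sigma^2$ almost surely. Uniform integrability gives $\E\Gamma\to\sigma^2$ along the subsequence. Every subsequence has a further subsequence of this kind, so (a) holds. This completes the proof of Theorem~\ref{thm:equiv}. \qed

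\section{Smoothness of Programs and Circuits}\label{app:smooth}

\paragraph{Proof of Proposition~\ref{prop:smooth}(i)}
We use the Gaussian case of the Master Theorem of \citet{golikov}. It states the following. Take a fixed $\textsc{Netsor}\top^+$ program with polynomially smooth nonlinearities, constant initial scalars, independent standard Gaussian initial vectors, and matrices with independent $N(0,1/n)$ entries. Then every scalar of the program converges to a finite constant in $L^p$, for every $p<\infty$.

An output of the network is $g=n^{-1/2}v^\top x$, where $x$ is a vector of such a program and does not depend on the readout weights $v$. Let $D_l$ denote the derivative along an independent standard Gaussian direction $\theta^{(l)}$, whose readout part is $v^{(l)}$. Write $D_S=\prod_{l\in S}D_l$. Then $\E|\nabla^jg|^2=\E(D_{[j]}g)^2$, and
\[
D_{[j]}g=n^{-1/2}v^\top D_{[j]}x+\sum_{l=1}^jn^{-1/2}(v^{(l)})^\top D_{[j]\setminus\{l\}}x .
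\]
In each term the readout vector is independent of the other factor, so the term has second moment $\E|D_Sx|^2/n$ for the corresponding $S$. By the chain rule, $D_Sx$ is a vector of a larger program, whose extra matrices and initial vectors come from the $\theta^{(l)}$. So $|D_Sx|^2/n$ is a scalar of that program, and its mean is bounded. \qed

\paragraph{Proof of Proposition~\ref{prop:smooth}(ii)}
We show by induction on depth that every node $u$ satisfies $\E|\nabla^ju|^p\le C$ for all $j\ge0$ and $p\ge2$. Here $C$ depends only on $j$, $p$, the depth and the list of nonlinearities. For \textsc{Nonlin}, use the chain rule and H\"older's inequality. For \textsc{Average}, use Minkowski's inequality.

For \textsc{Linear}, let $b_e$ be the coordinate vector of the weight $\theta^e$. Then $\nabla^ju$ is the sum of $\sum_ec_e\theta^e\nabla^ju_e$ and $j$ index permutations of $\sum_ec_e\,b_e\otimes\nabla^{j-1}u_e$. Given the other weights, the first tensor is centered Gaussian with second moment $\sum_ec_e^2|\nabla^ju_e|^2$. The second has squared norm $\sum_ec_e^2|\nabla^{j-1}u_e|^2$. Both sums are bounded in $L^{p/2}$, by Minkowski's inequality and $\sum_ec_e^2\le1$. Equivalence of Gaussian moments completes the induction. \qed

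\end{document}
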